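\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Sp}{Sp}

\begin{document}

\begin{frontmatter}

\title{Even-degree symmetric matrix polynomials whose pseudospectra are distorted by every Hermitian strong linearization}
\author{Claude}
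\date{Autonomous unpublished manuscript}

\begin{abstract}
A regular Hermitian matrix polynomial of odd degree has a Hermitian block Kronecker linearization that reproduces its pseudospectra up to a factor depending only on the degree.
For even degree, the modified block Kronecker pencils of Fa\ss bender, P\'erez and Shayanfar need a nonsingular leading or trailing coefficient, and they can deteriorate when that coefficient is nearly singular.
We study how much of this loss is unavoidable.
The distortion of a pencil is the product of the largest factors by which it increases and decreases normwise eigenvalue backward errors.
For every even $d$ and every $n\geq2$ we exhibit a real symmetric $n\times n$ polynomial of degree $d$ all of whose Hermitian strong linearizations have distortion at least $4^{n-2}/(33n)$.
Its eigenvalues are simple, and its relative distance to the singular polynomials is at least $1/16$.
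For a second polynomial of the same family, any Hermitian pencil with distortion $D$ has size at least $2nd-4d-\log_2D$.
If $\kappa$ denotes the norm of the polynomial times the norm of the inverse of its leading coefficient, the simplest modified block Kronecker pencil has worst-case distortion of order $\kappa$.
For Hermitian polynomials of fixed even degree, a congruence lowers this to order $\sqrt{\kappa}$, and this is optimal in the worst case up to a factor $\log\kappa$.
When the quality of a linearization is measured by the conditioning of a strict equivalence with a companion form, the order $\kappa$ is worst-case optimal for Hermitian, symmetric and skew-symmetric polynomials.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}\label{eq:poly}
P(\lambda)=\sum_{k=0}^dP_k\lambda^k,\qquad P_0,\ldots,P_d\in\CC^{n\times n},
\end{equation}
be a regular matrix polynomial. We are interested in the following structures:
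\begin{itemize}
\item Hermitian: $P_k^*=P_k$, which includes the real symmetric polynomials;
\item symmetric: $P_k^T=P_k$; and skew-symmetric: $P_k^T=-P_k$.
\end{itemize}
The eigenvalues of $P$ are usually computed from a strong linearization $\cL$, and one wants $\cL$ to have the structure of $P$.
One also wants $\cL$ to respond to perturbations as $P$ does.
Write $\eta_P(\lambda)$ and $\eta_\cL(\lambda)$ for the normwise backward errors of $\lambda$ as an approximate eigenvalue of $P$ and of $\cL$ \cite{Tisseur}.
Their sublevel sets are the pseudospectra \cite{TH}. We call
\[
D(P,\cL)=\sup_\lambda\frac{\eta_P(\lambda)}{\eta_\cL(\lambda)}\cdot\sup_\lambda\frac{\eta_\cL(\lambda)}{\eta_P(\lambda)}
\]
the \emph{distortion} of $\cL$.
The first factor measures the loss of backward stability caused by working with $\cL$.
The second measures how much a pseudospectrum of $\cL$ can underestimate the corresponding pseudospectrum of $P$.

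Fa\ss bender, P\'erez and Shayanfar \cite{FPS} obtained structure-preserving strong linearizations from the block Kronecker pencils of \cite{DLPV}.
In odd degree their pencils apply to every polynomial.
In even degree they use \emph{modified} block Kronecker pencils, which require that $P_d$, or after reversal $P_0$, be nonsingular.
The quantitative form of this hypothesis is a bound on
\[
\kappa(P):=\|P\|\,\|P_d^{-1}\|.
\]
Some hypothesis is needed, since structured companion forms valid for all regular and singular polynomials do not exist in even degree \cite{IndexSum}.
That obstruction comes from singular polynomials, and it leaves open how well an individual regular polynomial can be linearized.
After a real M\"obius transformation, the construction of \cite{FPS} gives a Hermitian strong linearization of every regular Hermitian polynomial.

The numerical properties of the odd-degree pencils are well understood \cite{BDFM,DPV}, as are those of unstructured block Kronecker pencils \cite{DLPV,Perez}.
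For even degree there are backward error bounds for particular families, notably for the space $\mathbb{DL}(P)$ \cite{AA,HLT} and for two further block-symmetric pencils \cite{BPR}.
Bueno, Dopico, Furtado and Medina \cite{BDFM} ask whether even-degree polynomials have linearizations that behave like the block-tridiagonal pencil of odd degree.
We study the version of this question in which behaviour is measured by $D$.
We know of no earlier lower bound for it that applies to all Hermitian pencils.

Our results, for even $d$, are the following. Here $c_d$ and $C_d$ denote positive constants that depend only on $d$.
\begin{itemize}
\item[(i)] For each $n\geq2$ there is an explicit real symmetric $n\times n$ polynomial of degree $d$ such that \emph{every} Hermitian strong linearization, however it is computed, has $D\geq4^{n-2}/(33n)$.
This polynomial has simple eigenvalues and nonsingular leading and trailing coefficients, and its relative distance to the singular polynomials is at least $1/16$.
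\item[(ii)] For another member of the same family, every regular Hermitian pencil with distortion $D$ has size at least $2nd-4d-\log_2D$.
Size $2nd$ suffices for $D\leq C_d$, at the price of doubling each eigenvalue.
\item[(iii)] For Hermitian $P$ with $P_d$ nonsingular, the simplest pencil of \cite{FPS} has worst-case distortion of order $\kappa(P)$, while a congruent pencil has $D\leq C_d\sqrt{\kappa(P)}$.
Over polynomials of all sizes with $\kappa(P)\leq K$, where $K\geq2$, no choice of Hermitian strong linearizations guarantees less than $c_d\sqrt K/\log K$.
\item[(iv)] The pencil of \cite{FPS} is obtained from a companion form by a strict equivalence of condition number $\kappa(P)$.
In the worst case this order cannot be improved by any structure-preserving strong linearization, for each of the three structures.
\end{itemize}

The lower bounds in (i)--(iii) concern the product of the two factors in $D$.
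The first factor alone can be kept bounded, and the new pencil in (iii) does so.
However, the first factor is itself exponentially large in $n$ for any Hermitian construction that depends on the coefficients with a Lipschitz constant independent of $n$ (Corollary~\ref{cor:lipschitz}).

The proof of (i) starts from a parity argument.
For a Hermitian pencil of even size, the two smallest singular values coincide somewhere on the extended real line.
This is an elementary relative of the crossing theorems in \cite{FRS,Lax}, and the same parity governs the sign characteristic at infinity \cite{MNTX}.
The difficulty is that $D$ involves only the smallest singular value.
We control the second one by applying the maximum principle to the second compound of the resolvent.

Section~\ref{sec:basic} fixes the notation, and Section~\ref{sec:pencils} recalls the pencils of \cite{DLPV,FPS}.
The polynomials in (i) and (ii) are constructed in Section~\ref{sec:family}, and the lower bounds are proved in Section~\ref{sec:lower}.
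Sections~\ref{sec:balanced} and~\ref{sec:strict} contain (iii) and (iv), and Section~\ref{sec:conclusions} lists what remains open.

\section{Notation, definitions, and an auxiliary result}\label{sec:basic}

We use the Euclidean norm for vectors and the spectral norm for matrices, and we set $\cond(U)=\|U\|\|U^{-1}\|$.
Singular values are listed in \emph{increasing} order, $\sigma_1\leq\sigma_2\leq\cdots$.
The adjugate of a square matrix $A$ is $\adj A$. If $A$ is nonsingular, then
\begin{equation}\label{eq:adjnorm}
\sigma_1(A)=|\det A|/\|\adj A\|.
\end{equation}
The matrix of $2\times2$ minors of $A$, or second compound, is denoted by $A^{(2)}$.
Its norm is the product of the two largest singular values of $A$.
The values of $c_d$ and $C_d$ may change from line to line.

We work in homogeneous form, so that the eigenvalue $\infty$ needs no separate treatment.
For $x=(\alpha,\beta)\in\CC^2$ and $P$ of grade $d$ as in \eqref{eq:poly}, let
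\[
P(x)=\sum_{k=0}^dP_k\alpha^k\beta^{d-k},\qquad \|P\|=\max_{x\in\CC^2,\ \|x\|=1}\|P(x)\|.
\]
A nonzero $x$ represents the point $\lambda=\alpha/\beta$. Pencils have grade $1$.
Cauchy's estimates give $\|P_k\|\leq2^{d/2}\|P\|$, so this norm differs from $\max_k\|P_k\|$ by factors that depend only on $d$.
We also have $\|P_0\|,\|P_d\|\leq\|P\|$.

For $x\neq0$ we set
\[
\eta_P(x)=\frac{\sigma_1(P(x))}{\|P\|\,\|x\|^d}.
\]
This is the least value of $\|\Delta P\|/\|P\|$ for which $(P+\Delta P)(x)$ is singular.
Indeed, for a unit vector $x$ the minimum is attained by $\Delta P(y)=(x^*y)^dX$ with a suitable matrix $X$ of rank at most one.
The \emph{$\varepsilon$-pseudospectrum} $\Sp_\varepsilon(P)$ is the set of points at which $\eta_P\leq\varepsilon$.

\begin{definition}\label{def:distortion}
Let $P$ be a regular matrix polynomial and let $\cL$ be a regular pencil of any size. We define
\[
a(P,\cL)=\sup_x\frac{\eta_P(x)}{\eta_\cL(x)},\qquad
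b(P,\cL)=\sup_x\frac{\eta_\cL(x)}{\eta_P(x)},
\]
where $x$ runs over the vectors in $\CC^2$ at which $P(x)$ and $\cL(x)$ are nonsingular.
The \emph{distortion} is $D(P,\cL)=a(P,\cL)\,b(P,\cL)\in[1,\infty]$.
We write $b_\RR(P,\cL)$ for the second supremum restricted to $x\in\RR^2$.
\end{definition}

Thus $a$ and $b$ are the best constants such that
\[
\Sp_{\varepsilon/b}(P)\subseteq\Sp_\varepsilon(\cL)\subseteq\Sp_{a\varepsilon}(P)\qquad\text{for all }\varepsilon>0.
\]
The norms $\|P\|$ and $\|\cL\|$ cancel in the product $D$.

A \emph{strong linearization} of a regular $P$ is a regular pencil with the same finite and infinite elementary divisors as $P$.
It has size $nd$, and any two strong linearizations of $P$ are strictly equivalent (see \cite{IndexSum}).

The parity argument mentioned in the introduction is the following.

\begin{lemma}\label{lemma:crossing}
Let $F$ be a continuous map from the unit circle to the Hermitian matrices of size $m\geq2$, with $F(-w)=-F(w)$.
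Then the two largest singular values of $F(w_0)$ are equal for some $w_0$.
\end{lemma}
\begin{proof}
The function $\lambda_{\max}(F(w))+\lambda_{\min}(F(w))$ is continuous and odd, so it has a zero $w_0$.
The largest and the smallest eigenvalue of $F(w_0)$ both have modulus $\|F(w_0)\|$.
\end{proof}

\section{Block Kronecker pencils and their singular values}\label{sec:pencils}

For $k\geq0$ let
\[
L_k(x)=\begin{bmatrix}-\beta&\alpha\\&\ddots&\ddots\\&&-\beta&\alpha\end{bmatrix}\in\CC^{k\times(k+1)},\qquad
\Lambda_k(x)=\begin{bmatrix}\alpha^k&\alpha^{k-1}\beta&\cdots&\beta^k\end{bmatrix}^T.
\]
For $x\neq0$ the matrix $L_k(x)$ has full row rank, and $\Lambda_k(x)$ spans its kernel.
Given a pencil $M$ of size $(q+1)n\times(p+1)n$, the \emph{block Kronecker pencil}
\begin{equation}\label{eq:BK}
\mathcal K=\begin{bmatrix}M&L_q^T\otimes I_n\\ \pm L_p\otimes I_n&0\end{bmatrix}
\end{equation}
is a strong linearization of the polynomial $R=(\Lambda_q^T\otimes I_n)M(\Lambda_p\otimes I_n)$ of grade $p+q+1$ \cite{DLPV}.
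The next lemma is the reduction used in \cite{DLPV}, carried out at a single point and with bounds on the transformations.

\begin{lemma}\label{lemma:BK}
Suppose that $\|M\|\leq\mu$.
There is a constant $\Gamma$, depending only on $p$, $q$ and $\mu$, such that
\[
\Gamma^{-1}\sigma_j(R(x)\oplus I)\leq\sigma_j(\mathcal K(x))\leq\Gamma\,\sigma_j(R(x)\oplus I)
\]
for all $j$ and all unit vectors $x$, where $I$ has size $(p+q)n$.
\end{lemma}
\begin{proof}
Let $V_k=[\,\Lambda_k(x)\ \ L_k(x)^\dagger\,]$, where $\dagger$ denotes the pseudoinverse.
Then $L_kV_k=[\,0\ \ I_k\,]$.
The matrix $V_k$ is invertible and continuous on the unit sphere, so $\|V_k\|$ and $\|V_k^{-1}\|$ are bounded in terms of $k$.
Multiplying $\mathcal K(x)$ by $(V_q^T\otimes I_n)\oplus(\pm I)$ on the left and by $(V_p\otimes I_n)\oplus I$ on the right gives
\[
\begin{bmatrix}R(x)&*&0\\ *&*&I_{qn}\\0&I_{pn}&0\end{bmatrix},
\]
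where the starred blocks are bounded in terms of $p$, $q$ and $\mu$.
Block elimination with the two identity blocks removes them, and a permutation then yields $R(x)\oplus I$.
All these transformations and their inverses have norms bounded in terms of $p$, $q$ and $\mu$.
\end{proof}

We now recall the simplest pencils of \cite{FPS}.
We build them from a polynomial $P$ normalized so that $\|P\|=1$.
The lower sign is taken in the skew-symmetric case and the upper sign otherwise.
For a polynomial $Q$ of odd grade $2s+1$, let
\[
\cT_Q=\begin{bmatrix}\diag(\alpha Q_{2s+1}+\beta Q_{2s},\ldots,\alpha Q_1+\beta Q_0)&L_s^T\otimes I_n\\ \pm L_s\otimes I_n&0\end{bmatrix}.
\]
For $d=2t$ write $P=\alpha^dP_d+\beta Q$ with $Q$ of grade $d-1$, and let $E$ consist of the first $n$ columns of $I_{(d-1)n}$. Define
\[
\cM_P=\begin{bmatrix}-\beta P_d&\alpha P_dE^T\\ \alpha EP_d&\cT_Q\end{bmatrix},\quad
\cC_P=\begin{bmatrix}-\beta I_n&\alpha E^T\\ \alpha EP_d&\cT_Q\end{bmatrix},\quad
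\cC'_P=\begin{bmatrix}-\beta I_n&\alpha P_dE^T\\ \alpha E&\cT_Q\end{bmatrix}.
\]
The pencil $\cM_P$ is the modified block Kronecker pencil displayed in \cite[Section~8]{FPS}.
It has the structure of $P$, and
\begin{equation}\label{eq:factor}
\cM_P=(P_d\oplus I)\,\cC_P=\cC'_P\,(P_d\oplus I).
\end{equation}

Move the first block row of $\cC_P$, multiplied by $\pm1$, to just above the rows that contain $\pm L_{t-1}\otimes I_n$.
The result has the form \eqref{eq:BK} with $(p,q)=(t,t-1)$ and $R=\alpha^dP_d+\beta Q=P$.
Similarly, moving the first block column of $\cC'_P$ gives \eqref{eq:BK} with $(p,q)=(t-1,t)$ and $R=P$.
So $\cC_P$ and $\cC'_P$ are unstructured companion forms.
Since $\|P(x)\|\leq1$ on the unit sphere, Lemma~\ref{lemma:BK} provides a constant $\Gamma_d$ with
\begin{equation}\label{eq:compare}
\Gamma_d^{-1}\sigma_j(P(x))\leq\sigma_j(\cC_P(x))\leq\Gamma_d\,\sigma_j(P(x)),\qquad j\leq n,\quad\|x\|=1.
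\end{equation}
The same bounds hold for $\cC'_P$, and for $\cT_P$ when $d$ is odd.

\begin{corollary}\label{cor:easy}
Let $P$ be regular with $\|P\|=1$.
\begin{itemize}
\item[\rm(a)] If $d$ is odd, then $D(P,\cT_P)\leq C_d$.
\item[\rm(b)] If $d$ is even, then $D(P,\cC_P)\leq C_d$. If moreover $P_d$ is nonsingular, then $D(P,\cM_P)\leq C_d\,\kappa(P)$.
\item[\rm(c)] If $d$ is even and $P$ is Hermitian, then some Hermitian pencil of size $2nd$ has distortion at most $C_d$.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from \eqref{eq:compare}, \eqref{eq:factor} and $\cond(P_d\oplus I)=\kappa(P)$.
For (c), take
\[
\begin{bmatrix}0&\cC_P(x)\\ \cC_P(\bar x)^*&0\end{bmatrix}
\]
and use $P(\bar x)=P(x)^*$.
\end{proof}

\section{A family of real symmetric even-degree matrix polynomials}\label{sec:family}

We look for a polynomial whose smallest singular value grows quickly away from the real line while its adjugate stays of moderate size.
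Fix $d=2t\geq2$, $n\geq2$ and $0<r\leq1/16$. Set $N=nd$, $\omega=\exp(2\pi i/n)$, and
\[
\Omega=\diag(\omega,\omega^2,\ldots,\omega^n),\qquad
e=\frac1{\sqrt n}(1,\ldots,1)^T,\qquad
\gamma=\frac{(1-r^2)(1+r^{2n})}{1-r^{2n}}.
\]
Since $2r^{2n}\leq r^2$, we have $1-r^2\leq\gamma\leq1$.

\begin{definition}\label{def:H}
With $A=(1+r^2)I_n-\gamma ee^T$, the polynomial $H=H_{n,d,r}$ is
\[
H(x)=(\alpha^2+\beta^2)^tA-r(\alpha+i\beta)^d\,\Omega-r(\alpha-i\beta)^d\,\overline\Omega.
\]
\end{definition}

Each coefficient of $H$ is a real diagonal matrix plus a real multiple of $ee^T$, so $H$ is real symmetric.

\begin{example}
For $d=2$ we obtain the quadratic polynomial
\[
H(\lambda)=\lambda^2(A-2r\operatorname{Re}\Omega)+4r\lambda\operatorname{Im}\Omega+(A+2r\operatorname{Re}\Omega).
\]
If also $n=2$, then $\gamma=(1+r^4)/(1+r^2)$ and $\det H(\lambda)=-2r^2(\lambda^4-6\lambda^2+1)$.
The value of $\gamma$ is chosen so that, for every $n$, the determinant is of order $r^n$.
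\end{example}

To compute with $H$ we use the parametrization
\[
x(w)=\Big(\frac{w+w^{-1}}2,\ \frac{w-w^{-1}}{2i}\Big),\qquad w\in\CC\setminus\{0\},
\]
for which $\alpha\pm i\beta=w^{\pm1}$. It satisfies $x(\exp(i\theta))=(\cos\theta,\sin\theta)$ and
\begin{equation}\label{eq:xw}
x(-w)=-x(w),\qquad x(1/\bar w)=\overline{x(w)},\qquad\|x(w)\|^2=\tfrac12(|w|^2+|w|^{-2}).
\end{equation}

\begin{lemma}\label{lemma:H}
The polynomial $H$ has the following properties.
\begin{itemize}
\item[\rm(a)] $\det H(x(w))=-r^n(w^N+w^{-N})$.
\item[\rm(b)] If $|w|=1$, then $1/2\leq\|\adj H(x(w))\|\leq2$ and $\sigma_2(H(x(w)))\geq7/8$.
\item[\rm(c)] Let $1/2\leq\tau\leq2^{-1/n}$ and $\rho=(\tau/r)^{1/d}$. If $|w|=\rho$ or $|w|=1/\rho$, then $\|\adj H(x(w))\|\leq4/(1-\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $z=w^d$ and $f=z^n+z^{-n}$. Then $H(x(w))=\Delta-\gamma ee^T$, where
\[
\Delta=\diag(h_1,\ldots,h_n),\qquad h_j=(1-r\omega^jz)(1-r\omega^{-j}z^{-1}).
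\]
The determinant of $\Delta$ is
\[
g=(1-r^nz^n)(1-r^nz^{-n})=1+r^{2n}-r^nf.
\]
For $|u|,|v|<1$ we have
\begin{equation}\label{eq:poisson}
\frac1n\sum_{j=1}^n\frac{1-uv}{(1-u\omega^j)(1-v\omega^{-j})}=\frac{1-u^nv^n}{(1-u^n)(1-v^n)}.
\end{equation}
To see this, write the $j$th term as $(1-u\omega^j)^{-1}+(1-v\omega^{-j})^{-1}-1$ and average the geometric series over $j$.

Suppose that $r<|z|<1/r$.
Taking $u=rz$ and $v=r/z$ in \eqref{eq:poisson} gives $\gamma\,e^T\Delta^{-1}e=(1+r^{2n})/g$. Hence
\[
\det H(x(w))=g\,(1-\gamma\,e^T\Delta^{-1}e)=-r^nf.
\]
Both sides are Laurent polynomials in $w$, so (a) holds for all $w\neq0$.
The Sherman--Morrison formula gives
\begin{equation}\label{eq:adj}
\adj H(x(w))=\gamma g\,\Delta^{-1}ee^T\Delta^{-1}-r^nf\,\Delta^{-1},\qquad r<|z|<1/r.
\end{equation}
The first term has norm $\gamma|g|\,\|\Delta^{-1}e\|^2$.

Let $|z|=1$. Then $(15/16)^2\leq h_j\leq(17/16)^2$ and $(255/256)^2\leq g\leq(257/256)^2$.
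Also $255/256\leq\gamma\leq1$ and $r^n|f|\leq1/128$.
So the first term of \eqref{eq:adj} has norm between $0.77$ and $1.31$, and the second has norm at most $0.01$.
By interlacing, the Hermitian matrix $\Delta-\gamma ee^T$ has $n-1$ eigenvalues not smaller than $(15/16)^2>7/8$.
This proves (b).

Let $|w|=\rho$, so that $|rz|=\tau$ and $|r/z|\leq1/128$.
Then $\|\Delta^{-1}\|\leq1.01/(1-\tau)$.
Since $\tau^n\leq1/2$, we have $|g|\leq1.51$ and $r^n|f|\leq0.51$.
Applying \eqref{eq:poisson} with $u=rz$ and $v=\bar u$, we find
\[
\|\Delta^{-1}e\|^2\leq\frac{1.02}n\sum_{j=1}^n\frac1{|1-u\omega^j|^2}
\leq\frac{1.02\,(1+\tau^n)}{(1-\tau^2)(1-\tau^n)}\leq\frac{2.04}{1-\tau}.
\]
As $1.51\cdot2.04+0.51\cdot1.01<4$, the bound in (c) follows from \eqref{eq:adj}.
The case $|w|=1/\rho$ follows from \eqref{eq:xw}, because $H$ has real coefficients.
\end{proof}

The next result shows that $H$ satisfies the hypotheses of \cite{FPS} and that, for fixed $r$, it stays away from the singular polynomials as $n$ grows.

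\begin{prop}\label{prop:H}
The following statements hold.
\begin{itemize}
\item[\rm(a)] $H$ has $N$ simple real eigenvalues. They are represented by $x(w_j)$, where $w_j=\exp\big((2j-1)\pi i/(2N)\big)$ and $j=1,\ldots,N$.
\item[\rm(b)] $\sigma_1(H(x))\leq4r^n$ for every real unit vector $x$. The smallest singular values of the leading and trailing coefficients lie in $[r^n,4r^n]$, and
\[
r^{-n}/5\leq\kappa(H)\leq2^tr^{-n}.
\]
\item[\rm(c)] $\eta_H(i,1)\geq r$. In particular, $H+\Delta H$ is regular whenever $\|\Delta H\|<r\|H\|$.
\end{itemize}
\end{prop}
\begin{proof}
Part (a) follows from Lemma~\ref{lemma:H}(a).
For a unit vector $x$ we have $|\alpha+i\beta|^2+|\alpha-i\beta|^2=2$. Together with Lemma~\ref{lemma:H}(b), this gives
\[
7/8\leq\|H\|\leq1+r^2+2^tr\leq2^t.
\]
Part (b) now follows from \eqref{eq:adjnorm} and Lemma~\ref{lemma:H}(a),(b).
The leading and trailing coefficients are the values at $w=1$ and $w=i$, where $|w^N+w^{-N}|=2$.
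Finally, at $x=(i,1)/\sqrt2$ the matrix $H(x)$ is $2^tr$ times a unitary matrix. Therefore
\[
\eta_H(i,1)\geq\frac{2^tr}{1+r^2+2^tr}\geq\frac{2r}{(1+r)^2}\geq r.\qedhere
\]
\end{proof}

\section{Lower bounds for the distortion of Hermitian pencils}\label{sec:lower}

Theorem~\ref{thm:main} is the main result of this paper.
The pencil in it need not be a linearization, and nothing is assumed about how it is obtained from $H$.

\begin{theorem}\label{thm:main}
Let $H=H_{n,d,r}$, with $d$ even, $n\geq2$ and $0<r\leq1/16$.
Let $\cL$ be a regular Hermitian pencil of size $m$, and set $D_0=a(H,\cL)\,b_\RR(H,\cL)$, so that $D(H,\cL)\geq D_0$.
\begin{itemize}
\item[\rm(a)] If $m=nd$, and in particular if $\cL$ is a strong linearization of $H$, then
\[
D_0\geq\frac{r^{1-n/2}}{33\,n}.
\]
\item[\rm(b)] If $m<2nd$ and $\rho=(2r)^{-1/d}$, then
\[
D_0\geq\frac1{16\rho^{d-1}}\Big(\frac{\rho-\rho^{-1}}2\Big)^{(2nd-m)/2}.
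\]
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $D_0<\infty$.
Multiply $\cL$ by a positive constant so that $\|\cL\|=a(H,\cL)\|H\|$. This does not change $\eta_\cL$.
By Definition~\ref{def:distortion} and continuity,
\begin{align}
\sigma_1(H(x))&\leq\|x\|^{d-1}\sigma_1(\cL(x))&&\text{for all }x\in\CC^2,\label{eq:one}\\
\sigma_1(\cL(x))&\leq D_0\,\sigma_1(H(x))&&\text{for all real unit vectors }x.\label{eq:two}
\end{align}

\emph{Step 1: a normalized resolvent.}
Consider the rational matrix function
\[
F(w)=\det H(x(w))\cdot\cL(x(w))^{-1}.
\]
By \eqref{eq:adjnorm} and \eqref{eq:one}, away from the points $\pm w_j$ we have
\begin{equation}\label{eq:Fupper}
\|F(w)\|\leq\|x(w)\|^{d-1}\,\|\adj H(x(w))\|.
\end{equation}
The right-hand side is continuous on $\CC\setminus\{0\}$.
Hence the singularities of $F$ at $\pm w_j$ are removable, and $F$ is holomorphic on $\CC\setminus\{0\}$.
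From \eqref{eq:two}, Lemma~\ref{lemma:H}(b) and continuity we get
\[
\|F(w)\|\geq\frac1{2D_0}\qquad\text{for }|w|=1.
\]
On the unit circle $F(w)$ is Hermitian.
Moreover $F(-w)=-F(w)$, because $\det H$ has even degree and $\cL$ has degree one.
Lemma~\ref{lemma:crossing} yields a point $w_0$ with $|w_0|=1$ and
\begin{equation}\label{eq:low}
\|F(w_0)^{(2)}\|=\|F(w_0)\|^2\geq\frac1{4D_0^2}.
\end{equation}

\emph{Step 2: zeros of the second compound.}
By \eqref{eq:two}, each of the $N$ distinct eigenvalues of $H$ is an eigenvalue of $\cL$.
Their geometric multiplicities in $\cL$ add up to at most $m$.
Thus $m\geq N$, and at least $k:=2N-m$ of these multiplicities are equal to one.
Let $\mathcal J\subseteq\{1,\ldots,N\}$ index exactly $k$ such eigenvalues.

The identity $\cL(x(w))F(w)=\det H(x(w))\,I_m$ holds for all $w\neq0$.
So for $j\in\mathcal J$ the columns of $F(\pm w_j)$ lie in a one-dimensional kernel, and $F(\pm w_j)^{(2)}=0$.
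The function
\[
\varphi(w)=\prod_{j\in\mathcal J}\Big(\frac w{w_j}-\frac{w_j}w\Big)
\]
has simple zeros at these $2k$ points and no other zeros.
Therefore $F^{(2)}/\varphi$ is holomorphic on $\CC\setminus\{0\}$.

\emph{Step 3: the maximum principle.}
Let $1/2\leq\tau\leq2^{-1/n}$ and $\rho=(\tau/r)^{1/d}>1$.
On the two circles $|w|=\rho^{\pm1}$ we have $\|x(w)\|\leq\rho$. By \eqref{eq:Fupper} and Lemma~\ref{lemma:H}(c),
\[
\|F(w)^{(2)}\|\leq\|F(w)\|^2\leq\Big(\frac{4\rho^{d-1}}{1-\tau}\Big)^2\qquad\text{for }|w|=\rho^{\pm1}.
\]
The maximum principle for $F^{(2)}/\varphi$ on the annulus $\rho^{-1}\leq|w|\leq\rho$ gives
\[
\|F(w_0)^{(2)}\|\leq\vartheta\,\Big(\frac{4\rho^{d-1}}{1-\tau}\Big)^2,\qquad
\vartheta:=\frac{\max_{|w|=1}|\varphi(w)|}{\min_{|w|=\rho^{\pm1}}|\varphi(w)|}.
\]
Comparing with \eqref{eq:low}, we obtain
\begin{equation}\label{eq:master}
D_0\geq\frac{1-\tau}{8\rho^{d-1}\sqrt\vartheta}.
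\end{equation}

\emph{Step 4: the choice of $\tau$.}
For (b), take $\tau=1/2$.
Each factor of $\varphi$ has modulus at most $2$ on the unit circle and at least $\rho-\rho^{-1}$ on the boundary of the annulus.
Thus $\vartheta\leq(2/(\rho-\rho^{-1}))^k$, and \eqref{eq:master} gives (b).

For (a) we have $k=N$. The numbers $w_j^2$ are the $N$th roots of $-1$, so $|\varphi(w)|=|w^N+w^{-N}|$.
Take $\tau=2^{-1/n}$. Then $\rho^N=1/(2r^n)$ and
\[
\vartheta\leq\frac2{\rho^N-\rho^{-N}}=\frac{4r^n}{1-4r^{2n}}\leq(2.01)^2\,r^n.
\]
In addition $\rho^{d-1}\leq1/r$, and $1-\tau\geq1/(2n)$ because $2^{-y}\leq1-y/2$ on $[0,1]$.
Substituting in \eqref{eq:master} and using $16\cdot2.01<33$ proves (a).
\end{proof}

Two choices of $r$ give statements (i) and (ii) of the introduction.

\begin{corollary}\label{cor:exp}
Let $d$ be even and $n\geq2$.
\begin{itemize}
\item[\rm(a)] If $r=1/16$, then every Hermitian strong linearization $\cL$ of $H$ satisfies $D(H,\cL)\geq4^{n-2}/(33n)$.
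\item[\rm(b)] If $r=9^{-d}/2$, then every regular Hermitian pencil $\cL$ has size at least $2nd-4d-\log_2D(H,\cL)$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:main}(a).
In (b) we may assume that the size $m$ is less than $2nd$.
Here $\rho=9$ and $(\rho-\rho^{-1})/2>4$, so
\[
D(H,\cL)\geq\frac{2^{2nd-m}}{16\cdot9^{d-1}}\geq2^{2nd-m-4d}.\qedhere
\]
\end{proof}

By Corollary~\ref{cor:easy}, these bounds would fail for odd degree, for unstructured pencils, and for Hermitian pencils of size $2nd$.

Theorem~\ref{thm:main} uses the second factor of the distortion only at real points.
There the backward error is attained by a real symmetric perturbation, which leads to a bound on the first factor alone.

\begin{corollary}\label{cor:lipschitz}
Let $H$ be as in Theorem~\ref{thm:main}.
Let $\mathcal U$ be a set of regular polynomials that contains $H$ and is dense in the real symmetric $n\times n$ polynomials of grade $d$.
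Suppose that each $P\in\mathcal U$ is assigned a Hermitian strong linearization $\cL_P$, and that
\[
\frac{\|\cL_P-\cL_H\|}{\|\cL_H\|}\leq\ell\,\frac{\|P-H\|}{\|H\|}\qquad\text{for all }P\in\mathcal U.
\]
Then $a(H,\cL_H)\geq r^{1-n/2}/(33\,n\,\ell)$.
\end{corollary}
\begin{proof}
Let $x$ be a real unit vector. Let $\nu$ be an eigenvalue of the matrix $H(x)$ of least modulus, with real unit eigenvector $v$. The polynomial
\[
\widetilde H(y)=H(y)-\nu\,(x^Ty)^d\,vv^T
\]
is real symmetric, $\widetilde H(x)$ is singular, and $\|\widetilde H-H\|=\sigma_1(H(x))$.
Since $4r^n<7r/8\leq r\|H\|$, Proposition~\ref{prop:H} shows that $\widetilde H$ is regular.

Choose $P^{[k]}\in\mathcal U$ converging to $\widetilde H$.
By continuity of the eigenvalues there are unit vectors $x_k\to x$ at which $P^{[k]}$, and hence $\cL_{P^{[k]}}$, is singular.
Then
\[
\eta_{\cL_H}(x_k)\leq\frac{\|\cL_{P^{[k]}}-\cL_H\|}{\|\cL_H\|}\leq\ell\,\frac{\|P^{[k]}-H\|}{\|H\|}.
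\]
In the limit, $\eta_{\cL_H}(x)\leq\ell\,\eta_H(x)$.
So $b_\RR(H,\cL_H)\leq\ell$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{remark}
Consider a fixed block template whose blocks are linear combinations of $I_n,P_0,\ldots,P_d$.
Then $\ell$ can be taken independent of $n$ as long as $\|\cL_H\|$ stays bounded away from zero.
No such template, in the families of \cite{FPS} or outside them, gives Hermitian strong linearizations on a dense set containing $H$ with $a(H,\cL_H)$ bounded by a polynomial in $n$.
\end{remark}

\section{Balanced pencils for Hermitian even-degree matrix polynomials with nonsingular leading coefficients}\label{sec:balanced}

The lower bound in Theorem~\ref{thm:main}(a) is roughly $\sqrt{\kappa(H)}$, whereas Corollary~\ref{cor:easy}(b) only gives an upper bound of order $\kappa(H)$.
We first check that the upper bound is attained by $\cM_P$.

\begin{example}\label{ex:M}
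Let $r=1/16$ and $P=H/\|H\|$.
The first block row of $\cM_P(x)$ is $P_d\,[\,-\beta I_n\ \ \alpha E^T\,]$, so $\sigma_1(\cM_P(x))\leq1/\kappa(P)$ for all unit vectors $x$.
At $x=(i,1)/\sqrt2$, Proposition~\ref{prop:H}(c) then gives
\[
\sigma_1(P(x))/\sigma_1(\cM_P(x))\geq\kappa(P)/16.
\]
At $x=(0,1)$ we have $\cM_P(x)=(-P_d)\oplus\cT_Q(x)$ and $Q(x)=P(x)=P_0$.
Proposition~\ref{prop:H}(b) gives $\sigma_1(P_d)\geq\sigma_1(P_0)/4$, and Lemma~\ref{lemma:BK} gives $\sigma_1(\cT_Q(x))\geq c_d\,\sigma_1(P_0)$.
Combining the two points, $D(P,\cM_P)\geq c_d\,\kappa(P)$.
\end{example}

A congruence brings the distortion down to the square root.
Scaling with square roots of coefficients is classical for quadratic polynomials with definite mass and stiffness matrices \cite{Veselic}, and we apply the same idea to $\cM_P$.

\begin{definition}
Let $P$ be Hermitian of even degree, with $\|P\|=1$ and $P_d$ nonsingular.
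Let $|P_d|=(P_d^2)^{1/2}$, $G=|P_d|^{1/2}$ and $S=P_d|P_d|^{-1}$. The \emph{balanced pencil} of $P$ is
\[
\cB_P=(G^{-1}\oplus I)\,\cM_P\,(G^{-1}\oplus I)=\begin{bmatrix}-\beta S&\alpha SGE^T\\ \alpha EGS&\cT_Q\end{bmatrix}.
\]
\end{definition}

\begin{theorem}\label{thm:balanced}
Let $P$ be Hermitian of even degree $d$, with $\|P\|=1$ and $P_d$ nonsingular.
Then $\cB_P$ is a Hermitian strong linearization of $P$, it is real if $P$ is real, and
\[
a(P,\cB_P)\leq C_d,\qquad b(P,\cB_P)\leq C_d\sqrt{\kappa(P)}.
\]
\end{theorem}
\begin{proof}
Let $W=|P_d|\oplus I$ and $\Sigma=S\oplus I$. The matrix $\Sigma$ is a unitary involution that commutes with $W$.
By \eqref{eq:factor},
\[
\cB_P=W^{-1/2}\cM_PW^{-1/2}=\Sigma\,W^{1/2}\,\cC_P\,W^{-1/2}.
\]
So $\cB_P$ is a Hermitian strong linearization, real if $P$ is real, and
\[
\sigma_1(\cB_P(x))\leq\sqrt{\kappa(P)}\;\sigma_1(\cC_P(x)).
\]
Since $1\leq\|\cB_P\|\leq C_d$, the bound on $b$ follows from \eqref{eq:compare}.

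For the bound on $a$ we use a case of the Heinz inequality (see \cite[Chapter~IX]{Bhatia}):
\begin{equation}\label{eq:heinz}
\|W^{1/2}XW^{1/2}\|^2\leq\|XW\|\,\|WX\|.
\end{equation}
It holds because the left-hand side is the spectral radius of $W^{1/2}X^*WXW^{1/2}$, and this matrix is similar to $(XW)^*(WX)$.
Let $x$ be a unit vector with $P(x)$ nonsingular, and take $X=\cM_P(x)^{-1}$.
By \eqref{eq:factor}, $XW=\cC_P(x)^{-1}\Sigma$ and $WX=\Sigma\,\cC'_P(x)^{-1}$.
Then \eqref{eq:heinz} and \eqref{eq:compare} give
\[
\|\cB_P(x)^{-1}\|^2\leq\|\cC_P(x)^{-1}\|\,\|\cC'_P(x)^{-1}\|\leq\Gamma_d^2\,\|P(x)^{-1}\|^2.
\]
Hence $a(P,\cB_P)\leq\Gamma_d\|\cB_P\|\leq C_d$.
\end{proof}

\begin{remark}
The congruence changes only the first block of an eigenvector.
So the eigenvectors of $P$ are still read off from block $t+1$, as in \cite[Section~7.2]{FPS}.
Unlike $\cM_P$, the pencil $\cB_P$ requires a spectral decomposition of $P_d$.
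By Corollary~\ref{cor:lipschitz}, a bound on $a$ independent of $n$ cannot be obtained from a construction that is Lipschitz uniformly in $n$.
\end{remark}

We can now determine the best possible dependence on $\kappa$, up to a logarithm.
For even $d$ and $K\geq2$, let
\[
\Phi_d(K)=\sup_P\ \inf_\cL\ D(P,\cL).
\]
Here $P$ runs over the Hermitian polynomials of degree $d$ and of all sizes with $\kappa(P)\leq K$, and $\cL$ runs over the Hermitian strong linearizations of $P$.

\begin{corollary}\label{cor:law}
For even $d$ and $K\geq2$,
\[
c_d\,\frac{\sqrt K}{\log K}\leq\Phi_d(K)\leq C_d\sqrt K.
\]
The same bounds hold if $P$ and $\cL$ are required to be real symmetric.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:balanced}.
Since $\Phi_d\geq1$, it is enough to prove the lower bound for $K\geq2^t16^2$.
Let $n\geq2$ be the largest integer with $2^t16^n\leq K$, and take $H$ with $r=1/16$.
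By Proposition~\ref{prop:H}(b), $\kappa(H)\leq K$.
Moreover $4^n\geq c_d\sqrt K$ and $n\leq\log K$, so Corollary~\ref{cor:exp}(a) gives the result.
\end{proof}

\section{Optimality under strict equivalence for Hermitian, symmetric and skew-symmetric matrix polynomials}\label{sec:strict}

A more demanding requirement is that the linearization be obtained from a companion form by well-conditioned changes of bases.
For a regular $P$ of even degree with $\|P\|=1$ and a strong linearization $\cL$, let
\[
\chi(P,\cL)=\inf\{\cond(U)\cond(V):\ \cL=U\,\cC_P\,V\},
\]
where $U$ and $V$ are constant nonsingular complex matrices.
By \eqref{eq:factor}, $\chi(P,\cM_P)\leq\kappa(P)$ for all three structures.
We show that in this sense the pencils of \cite{FPS} already have the best worst-case order.

Let $\cL$ be a pencil of size $m$ with $\sigma_p(\cL(x))<\sigma_{p+1}(\cL(x))$ for all $x\neq0$.
The right singular vectors for the $p$ smallest singular values then span a continuous complex vector bundle $\mathcal S_p(\cL)$ of rank $p$ over the Riemann sphere.
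We write $\deg$ for the first Chern number.
The next lemma adapts the standard degree count for spaces of matrices of constant rank (see, for example, \cite{IL}).

\begin{lemma}\label{lemma:degree}
If such a pencil $\cL$ is symmetric or skew-symmetric, then $2\deg\mathcal S_p(\cL)=p-m$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the orthogonal complement of $\mathcal S_p(\cL)$ in the trivial bundle, so that $\deg\mathcal E=-\deg\mathcal S_p(\cL)$.
Fix $x\neq0$ and put $Y=\cL(x)$. Since $Y^T=\pm Y$, we have $YY^*=\overline{Y^*Y}$.
Hence $v\mapsto\overline{Yv}$ maps each eigenspace of $Y^*Y$ into itself, and so it preserves the fibre $\mathcal E_x$.
For $0\neq v\in\mathcal E_x$ and $u=\overline{Yv}$ we get $u^TYv=\|Yv\|^2>0$.
Thus the bilinear form $u^T\cL(x)v$ is nondegenerate on $\mathcal E_x$.

This form is linear in $x$. It therefore defines an isomorphism $\mathcal O(-1)\otimes\mathcal E\cong\mathcal E^*$, where $\mathcal O(-1)$ is the tautological line bundle.
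Taking degrees gives $\deg\mathcal E-(m-p)=-\deg\mathcal E$.
\end{proof}

\begin{theorem}\label{thm:strict}
Let $d$ be even and $n\geq2$.
\begin{itemize}
\item[\rm(a)] Let $P=H/\|H\|$, with $H$ as in Definition~\ref{def:H}. Every Hermitian strong linearization $\cL$ of $P$ satisfies $\chi(P,\cL)\geq c_d\,\kappa(P)$.
\item[\rm(b)] There are a constant $c_{n,d}>0$ and real symmetric $n\times n$ polynomials $P$ of degree $d$, with $\|P\|=1$ and $\kappa(P)$ finite and arbitrarily large, such that every complex symmetric strong linearization $\cL$ satisfies $\chi(P,\cL)\geq c_{n,d}\,\kappa(P)$.
\item[\rm(c)] Statement {\rm(b)} also holds for real skew-symmetric $2n\times2n$ polynomials and their complex skew-symmetric strong linearizations.
\end{itemize}
\end{theorem}
\begin{proof}
We use the following consequence of the inequalities for singular values of products:
\begin{equation}\label{eq:gap}
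\cond(U)\cond(V)\,\sigma_p(Y)<\sigma_{p+1}(Y)\quad\Longrightarrow\quad\sigma_p(UYV)<\sigma_{p+1}(UYV).
\end{equation}

(a) Let $\cL=U\cC_PV$. By \eqref{eq:compare}, Lemma~\ref{lemma:H}(b) and Proposition~\ref{prop:H}(b), there is $c_d>0$ such that
\[
\sigma_2(\cC_P(x))>c_d\,\kappa(P)\,\sigma_1(\cC_P(x))\qquad\text{for all real unit vectors }x.
\]
Suppose that $\cond(U)\cond(V)\leq c_d\,\kappa(P)$. Then \eqref{eq:gap} gives $\sigma_1(\cL(x))<\sigma_2(\cL(x))$ for all these $x$.
The singular values of $\adj\cL(x)$ are the products $\prod_{l\neq j}\sigma_l(\cL(x))$, so the largest of them is simple.
But $\adj\cL(x)$ is Hermitian and homogeneous of odd degree $N-1$. This contradicts Lemma~\ref{lemma:crossing}.

(b) Let $Z(x)=L_{n-1}(\alpha^t,\beta^t)$. For $\varepsilon>0$ set
\[
R_\varepsilon=Z^TZ+\varepsilon\,\alpha^dI_n,\qquad P=R_\varepsilon/\|R_\varepsilon\|.
\]
The leading coefficient of $R_\varepsilon$ is $\diag(\varepsilon,1+\varepsilon,\ldots,1+\varepsilon)$, so $\kappa(P)=\|R_\varepsilon\|/\varepsilon$.
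For $x\neq0$ the matrix $Z(x)$ is surjective and $Z(x)^T$ is injective, so $Z(x)^TZ(x)$ has rank $n-1$.
By compactness, its second singular value is bounded below on the unit sphere of $\CC^2$.
Also $\sigma_1(R_\varepsilon(x))\leq\varepsilon$ there.
By \eqref{eq:compare}, there is $c_{n,d}>0$ such that, for all small $\varepsilon$,
\begin{equation}\label{eq:gapC}
\sigma_2(\cC_P(x))>c_{n,d}\,\kappa(P)\,\sigma_1(\cC_P(x))\qquad\text{for all }x\in\CC^2\setminus\{0\}.
\end{equation}
Suppose that $\cL=U\cC_PV$ is symmetric and $\cond(U)\cond(V)\leq c_{n,d}\,\kappa(P)$.
Then $\mathcal S_1(\cL)$ is defined, and Lemma~\ref{lemma:degree} gives $2\deg\mathcal S_1(\cL)=1-N$.
This is impossible because $N$ is even.

(c) Take $P$ as in (b), let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and put $\widehat P=P\otimes J$.
This polynomial is real skew-symmetric, with $\|\widehat P\|=1$ and $\kappa(\widehat P)=\kappa(P)$.
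Write $\cC_{\widehat P}$ in the form \eqref{eq:BK}. Multiply its first block row by $I\otimes J^{-1}$ and its last block column by $I\otimes J$.
After sign changes and permutations of rows we obtain $\cC_P\otimes I_2$. So these two pencils are unitarily equivalent.

It therefore suffices to rule out a skew-symmetric pencil $\cL=U(\cC_P\otimes I_2)V$ with $\cond(U)\cond(V)\leq c_{n,d}\,\kappa(P)$.
Take polar decompositions $U=U_0U_1$ and $V=V_1V_0$, with $U_0,V_0$ unitary and $U_1,V_1$ positive definite, and set
\[
\cL_s=U_0U_1^s\,(\cC_P\otimes I_2)\,V_1^sV_0,\qquad0\leq s\leq1.
\]
The singular values of $\cC_P(x)\otimes I_2$ are those of $\cC_P(x)$, each taken twice.
Moreover $\cond(U_1^s)\cond(V_1^s)\leq\cond(U)\cond(V)$.
By \eqref{eq:gap} and \eqref{eq:gapC}, the bundle $\mathcal S_2(\cL_s)$ is defined for every $s$.
It depends continuously on $s$, so its degree is constant.
At $s=0$ it is isomorphic to $\mathcal S_1(\cC_P)\oplus\mathcal S_1(\cC_P)$, which has even degree.
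At $s=1$, Lemma~\ref{lemma:degree} with $m=2N$ and $p=2$ gives the odd degree $1-N$. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The nonsingularity hypothesis attached to modified block Kronecker pencils reflects a limitation of all Hermitian strong linearizations in even degree.
There are real symmetric polynomials, far from singular and with simple eigenvalues, for which every such linearization has distortion exponential in $n$.
For suitable members of the same family, a Hermitian pencil with bounded distortion must have nearly twice the usual size.

Within this limit the construction of \cite{FPS} can be improved.
The balanced pencil $\cB_P$ lowers the worst-case distortion from order $\kappa$ to order $\sqrt\kappa$, and the exponent $1/2$ is optimal.
For the conditioning of a strict equivalence with the companion form $\cC_P$, the original pencils have the optimal worst-case order for all three structures.

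Two questions remain open.
Corollary~\ref{cor:law} leaves a factor $\log K$ between the upper and lower bounds.
Also, our lower bounds for complex symmetric and skew-symmetric pencils concern only $\chi$, and we have not determined the optimal distortion $D$ for these two structures.

\end{document}
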